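# Diffusions with Prescribed Marginals in Mixtures of Exponential Families: A Sharp Solvability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for a stochastic differential equation with a given diffusion coefficient whose marginals follow a given curve in a mixture of exponential families. The theorem of Sutter, Ganguly and Koeppl (2016) treats fixed weights and applies when the drift it proposes is globally Lipschitz. We allow moving weights and remove this proviso. For families with a stretched exponential moment, we prove that all Lipschitz curves can be realized by drifts of polynomial growth if and only if the wells of the potentials have at most logarithmic depth. This criterion holds for every polynomial exponential family with finite moments, in every dimension. For nondegenerate noise, the drift minimizing the relative entropy to a prior diffusion then also grows polynomially and has a global strong solution. We also find the critical depth beyond which this entropy can be infinite.

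## 1. Introduction

Hidden diffusions are common models in finance, biology and machine learning, and their posterior law given noisy data is rarely computable. Variational smoothing replaces the posterior by the law of a stochastic differential equation (SDE) with tractable marginals. The diffusion coefficient has to be that of the prior, so only the drift is free. One therefore needs to know which curves of densities a reasonable drift can produce, and whether the relative entropy to the prior is finite.

Brigo (2000) gave a drift for scalar exponential families. The main theorem of Sutter et al. (2016, Section 4) extends it to mixtures with fixed weights in any dimension, on the condition that the resulting drift is globally Lipschitz. The cubic drift in their geometric Brownian motion example already violates this condition. Later constructions start from an explicit transformation of noise (Bartosh et al., 2025), from Gaussian marginals (Bartosh and Naesseth, 2026), or from equally weighted Gaussian mixtures with well-posedness assumed (Boufalis et al., 2026). Smith et al. (2026) describe the entropy-optimal drift by a weighted Helmholtz decomposition and approximate it for Gaussian marginals.

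The results for general curves are conditional too. Carlen (1984) and Cattiaux and Léonard (1994) construct a diffusion once a drift of finite energy is known. Such a drift comes from a Poisson equation, which Laugesen et al. (2015) solve under a Poincaré inequality. The closest result to ours that we know is that of Chemseddine et al. (2025), who obtain square-integrable velocities along curves of Boltzmann densities, again under a Poincaré-type inequality. Pointwise bounds for the Poisson equation are available under a radial recurrence condition (Pardoux and Veretennikov, 2001) or a hypothesis on long-time decay (Xia et al., 2026). The Poincaré inequality and radial recurrence both fail for simple polynomial families.

This article gives a condition that is necessary and sufficient for polynomial growth of the drift (Theorem 8). It involves only the height of the barrier separating a point from the origin. We verify it for all polynomial families with finite moments, and for light-tailed families built from polynomials, exponentials and logarithms (Theorem 10). The same barrier height determines, up to a borderline case, whether all curves have finite relative entropy (Theorem 12). The weights may vary and may reach zero.

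Several tools are borrowed. Well depths and estimates along paths come from simulated annealing (Hajek, 1988; Holley et al., 1989), power test functions from Moser (1960), and arguments along definable curves from tame geometry (e.g. Kurdyka, 1998). The gradient form of the optimal drift is classical, and we pass from forward equations to processes by the superposition principle (Trevisan, 2016).

Section 2 states the problem and introduces a running example. Section 3 explains why we ask for polynomial growth. Section 4 contains the criterion, Section 5 treats the relative entropy, and Section 6 concludes. The proofs are in the appendices.

*Notation.* We put $\langle x\rangle=2+|x|$. A function has polynomial growth if it is bounded by $C\langle x\rangle^N$ for some $C,N$, uniformly in time if it depends on time. These constants may change from line to line. We write $B(x,r)$ for an open ball, $\operatorname{avg}_B$ for the Lebesgue mean over $B$, and $\mathrm{KL}$ for relative entropy. The divergence of a matrix is taken row by row.

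## 2. Model setup

Let $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ and $a=\sigma\sigma^\top$. We study
$$dZ_t=u(Z_t,t)\,dt+\sigma(Z_t)\,dW_t,\qquad Z_0=x_0,\qquad 0\le t\le T,\tag{1}$$
with $x_0$ independent of the Brownian motion $W$.

**Definition 1 (Exponential family).** For a statistic $c:\mathbb R^n\to\mathbb R^m$ put $\psi(\Theta)=\log\int e^{\Theta\cdot c}dx$. Let $\Lambda$ be the interior of $\{\psi<\infty\}$, assumed nonempty. The family $\mathrm{EM}(c)$ consists of the densities
$$p_\Theta=e^{-V_\Theta},\qquad V_\Theta=\psi(\Theta)-\Theta\cdot c,\qquad\Theta\in\Lambda .$$
It is *light-tailed* if $\int e^{|x|^\alpha}p_\Theta\,dx<\infty$ for some $\Theta\in\Lambda$ and some $\alpha>0$.

We fix families $\mathrm{EM}(c^{(1)}),\dots,\mathrm{EM}(c^{(k)})$ and impose the following throughout.

**Assumption 2.**

1. $\sigma$ is locally Lipschitz, $a\in C^2$, and $\nabla a$ has polynomial growth.
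2. Each statistic is $C^2$ and its gradient has polynomial growth.
3. Each family has a member with finite moments of all orders.

The matrix $a$ may be singular. Sutter et al. impose the moment condition on the initial density. They state the growth condition for $c$ alone and allow Hilbert-valued statistics. Our bound on $\nabla c$ is automatic for polynomial and for $C^2$ semialgebraic statistics.

**Definition 3 (Curves).** Consider
$$p_t=\sum_{\ell=1}^k\nu_\ell(t)\,p^{(\ell)}_t,\qquad \nu_\ell\ge0,\quad\sum_\ell\nu_\ell=1,$$
where $p_t^{(\ell)}\in\mathrm{EM}(c^{(\ell)})$ has parameter $\Theta_t^{(\ell)}$. The curve is *admissible* if all $\Theta^{(\ell)}$ and $r_\ell=\sqrt{\nu_\ell}$ are absolutely continuous with square-integrable derivatives. Put
$$s_t=1+\sum_\ell\big(|\dot\Theta^{(\ell)}_t|+|\dot r_\ell(t)|\big),\qquad \bar s_t=1+\sum_\ell\Big(|\dot\Theta^{(\ell)}_t|+\frac{|\dot\nu_\ell(t)|}{\nu_\ell(t)}\Big),$$
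where $\dot\nu_\ell=2r_\ell\dot r_\ell$ and $0/0=0$. On the null set of times at which some derivative does not exist, all derivatives are set to zero. An admissible curve is *regular* if $\bar s$ is bounded.

Lipschitz curves with fixed weights are regular, and so are Lipschitz curves with positive weights. The time derivative of an admissible curve is
$$\dot p_t=\sum_\ell\Big(\dot\nu_\ell+\nu_\ell\,\dot\Theta_t^{(\ell)}\cdot\big(c^{(\ell)}-\nabla\psi_\ell(\Theta^{(\ell)}_t)\big)\Big)p_t^{(\ell)},\qquad\int\dot p_t\,dx=0.\tag{2}$$

A *drift* is a Borel map $u$ with $\int_0^T\|u(\cdot,t)\|_{C^{0,1}(B(0,R))}dt<\infty$ for every $R$.

**Problem 4.** Given an admissible curve, find a drift that *realizes* it. This means that for $x_0\sim p_0$, equation (1) has a unique strong solution on all of $[0,T]$, and $Z_t\sim p_t$ for every $t$.

### 2.1 Example: Crossing valleys

On $\mathbb R^2$ take $c(x)=\big(x_1^2,(x_2^2-x_1^6)^2\big)$ and $\Theta=-(\theta_1,\theta_2)$ with $\theta_1,\theta_2>0$. Since $x_2^2\le x_1^6+|x_2^2-x_1^6|$, we have $V_\Theta\ge|x|^{2/3}/C-C$, so all moments are finite.

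Along the valleys $x_2=\pm x_1^3$ we have $V_\Theta=\theta_1|x_2|^{2/3}+\psi(\Theta)$. The density varies by a bounded factor on balls of polynomially small radius, so it has no exponential moment. It therefore satisfies no Poincaré inequality (Gromov and Milman, 1983). Radial recurrence fails as well, since on $x_2^2=2x_1^6$
$$x\cdot\nabla V_\Theta=2\theta_1x_1^2-4\theta_2x_1^{12}\to-\infty .$$

## 3. Growth of the drift: Motivation

If no bound is asked of the drift, Problem 4 always has an explicit solution. The kernel below is in the spirit of Bogovskiĭ (1979).

**Proposition 5.** *Let $\rho\in C_c^\infty(\mathbb R^n)$ be a probability density. Every admissible curve is realized by*
$$u=\frac{\operatorname{div}(ap_t)}{2p_t}+\frac{J_t}{p_t},\qquad J_t(x)=\int_0^1\!\!\int y\,\big[\rho(x-\tau y)\dot p_t(y)-\rho(y)\dot p_t(x-\tau y)\big]\,dy\,d\tau .$$

Division by $p_t$ can make this drift very large. At the other extreme, linear growth is too much to ask.

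**Proposition 6.** *Let $\sigma=I$ and $k=1$, and let $c$ be polynomial. If a drift with $|u|\le C\langle x\rangle^N$, $N\ge1$, realizes an admissible curve, then $\log p_T$ has degree at most $2N$.*

Both propositions are proved in Appendix A. Taking $N=1$ shows that, for unit noise and a single polynomial family, a global Lipschitz bound uniform in time admits only Gaussians. This leads us to ask when polynomial growth is possible.

## 4. Multi-dimensional SDE with prescribed marginals and polynomial growth

**Definition 7 (Depth).** The depth of a density $p=e^{-V}$ at $x$ is
$$D(x)=\inf_\gamma\max_{y\in\gamma}V(y)-V(x),$$
where $\gamma$ runs over the continuous paths from $x$ to $0$. Write $D_\Theta$ for the depth of $p_\Theta$. A family has *shallow wells* if for every compact $K\subset\Lambda$ there is $C$ with
$$D_\Theta(x)\le C\log\langle x\rangle\qquad(\Theta\in K,\ x\in\mathbb R^n).$$
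It has *subcritical wells* if for every compact $K\subset\Lambda$ there are $\kappa\in[0,1)$ and $C$ with $D_\Theta\le\kappa V_\Theta+C$ for $\Theta\in K$.

For light-tailed families, shallow wells are subcritical by Lemma 15 below.

**Theorem 8.** *Let the families be light-tailed. The following are equivalent.*

- *(a) Each family has shallow wells.*
- *(b) Every regular curve of mixtures is realized by a drift of polynomial growth.*
- *(c) Every Lipschitz curve in a single one of the families gives the marginals of a weak solution of (1), for some Borel map $u$ of polynomial growth.*

*If they hold, every admissible curve is realized by*
$$u=\frac{\operatorname{div}(ap_t)}{2p_t}+\nabla\phi_t,\qquad-\operatorname{div}(p_t\nabla\phi_t)=\dot p_t,\tag{3}$$
*where $\phi_t$ is the solution with $\nabla\phi_t\in L^2(p_t)$, which is unique up to a constant. Moreover*
$$|u(x,t)|\le C\bar s_t\langle x\rangle^N,\qquad\|u(\cdot,t)\|_{L^2(p_t)}\le Cs_t .$$
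*The constants depend only on $\sigma$, the families, and compact sets containing the parameters $\Theta_t^{(\ell)}$.*

Appendix C contains the proof.

**Remark 9.**

1. The criterion does not involve $\sigma$. The case $\sigma=0$ covers deterministic flows.
2. The constants do not depend on the weights. In particular, the energy stays finite when components appear or disappear.
3. For $n=1$, equation (3) gives $p_t\phi_t'=-\int_{-\infty}^x\dot p_t$. With fixed weights this is the drift of Brigo and of Sutter et al.

### 4.1 Polynomial and definable families

Call a statistic *definable* if it is definable in an o-minimal expansion of the real field (van den Dries, 1998). Polynomial and semialgebraic maps are definable. So is every map built from them and from $\exp$ and $\log$ by finitely many arithmetic operations and compositions (Wilkie, 1996).

**Theorem 10.** *A light-tailed family with a definable statistic satisfies $\sup_{\Theta\in K}\sup_xD_\Theta(x)<\infty$ for every compact $K\subset\Lambda$, and so has shallow wells. A family with a polynomial or semialgebraic statistic is automatically light-tailed.*

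This is proved in Appendix D.

### 4.2 Example: Crossing valleys

By Theorems 8 and 10, every Lipschitz curve $(\theta_1(t),\theta_2(t))$ in the family of Section 2.1 is realized by a drift of polynomial growth, for every $\sigma$ in Assumption 2. For $\sigma=I$, Proposition 6 shows that the growth exponent is at least $6$.

## 5. Minimizing the relative entropy

For $n>1$ many drifts realize the same curve. Variational smoothing calls for the one whose law is closest to the law $P$ of the prior
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0\sim p_0 .$$

**Assumption 11.** The prior does not explode. The matrix $a$ is invertible and $a^{-1}$ has polynomial growth. The field $b=f-\frac12\operatorname{div}a$ is $C^2$ and $\nabla b$ has polynomial growth.

**Theorem 12.** *Let the families be light-tailed and let Assumption 11 hold.*

*(i) Suppose that the wells are subcritical and the curve is admissible. Then*
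$$-\operatorname{div}(p_ta\nabla\phi_t)=\dot p_t+\operatorname{div}(bp_t)\tag{4}$$
*has a solution with $\sigma^\top\nabla\phi_t\in L^2(p_t)$, unique up to a constant. With $\Phi_t=\phi_t+\frac12\log p_t$, the drift $u^\star=f+a\nabla\Phi_t$ realizes the curve. Its law $Q^\star$ is the unique minimizer of $\mathrm{KL}(Q\|P)$ among all path laws with marginals $(p_t)$, and*
$$\mathrm{KL}(Q^\star\|P)=\frac12\int_0^T\!\!\int|\sigma^\top\nabla\Phi_t|^2p_t\,dx\,dt\le C\int_0^Ts_t^2\,dt<\infty .$$

*(ii) If the wells are shallow, then also $|u^\star(x,t)|\le C\bar s_t\langle x\rangle^N$.*

*(iii) Suppose that a member of one family satisfies $\limsup_{|x|\to\infty}D_\Theta(x)/V_\Theta(x)>1$. Then every path law with marginals $p_{(1+t)\Theta}$, $0\le t\le T$, has $\mathrm{KL}(Q\|P)=\infty$.*

*The constants depend only on $f$ and on the data listed in Theorem 8.*

The proof is in Appendix E. Together, the three theorems settle the polynomial case.

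**Corollary 13.** *Let the statistics be polynomial or semialgebraic. Under Assumption 2 alone, every regular curve is realized by a drift of polynomial growth. Under Assumption 11, every admissible curve has a unique entropy-minimizing path law. This law has finite entropy and is that of a strong solution of (1), whose drift has polynomial growth if the curve is regular.*

**Remark 14.** With observations at discrete times, the variational objective is $\mathrm{KL}(Q\|P)$ plus terms that depend only on the marginals. Hence $Q^\star$ is the best approximation of the posterior with the given marginals.

### 5.1 Example: An oscillating statistic

On $\mathbb R$ let $c(x)=x^2(1+\lambda\sin x)$ with $0<\lambda<1$, so that $\Lambda=(-\infty,0)$. Then
$$D_\Theta(x)\le|\Theta|\big((1+\lambda)x^2-c(x)\big)\le\frac{2\lambda}{1-\lambda}\,|\Theta|\,c(x),$$
with asymptotic equality along $x=2\pi j-\pi/2$. The wells are never shallow, so some Lipschitz curve admits no drift of polynomial growth. For $\lambda<1/3$ every admissible curve can be realized with finite entropy. For $\lambda>1/3$ the curve $\Theta_t=-(1+t)$ cannot, although Proposition 5 realizes it.

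## 6. Conclusion

For light-tailed exponential families, the depth of the wells governs the prescribed-marginal problem. Logarithmic depth is equivalent to solvability with polynomial growth, and the ratio $D/V=1$ is the threshold for finite entropy. Polynomial families with finite moments always have bounded depth.

We have not optimized the exponent $N$, and Theorem 12 leaves the borderline ratio undecided. Entropy minimization with singular $a$ and the numerical solution of (4) are also left open.

## Appendix A. Preliminaries and proofs of Propositions 5 and 6

For an integer $M\ge1$, call a probability density $p=e^{-V}$ with $V\in C^2$ *$M$-tempered* if
$$|\nabla V(x)|\le\langle x\rangle^M,\qquad V(x)\ge|x|^{1/M}-M .$$
This property persists when $M$ is increased and under mixing. Put $B_x=B(x,\langle x\rangle^{-M})$ and $H=V+D$. The gradient bound alone gives
$$p(x)/C\le p\le Cp(x)\quad\text{on }B_x.\tag{5}$$
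Half of the mass lies in a ball $B(0,C)$, so $V\le C$ at some point of that ball. Integrating the gradient bound and using straight paths, we get $|V(x)|+|H(x)|\le C\langle x\rangle^N$. The lower bound on $V$ then gives
$$V(y)\le H(x)+1\ \Longrightarrow\ \langle y\rangle\le R_x:=C\langle x\rangle^N.\tag{6}$$
All these constants depend only on $n$ and $M$.

**Lemma 15.** *Let $K\subset\Lambda$ be compact. Then $\int\langle x\rangle^j\sup_{\Theta\in K}p_\Theta\,dx<\infty$ for every $j$. If the family is light-tailed, there are $\alpha,\varepsilon,C>0$ with*
$$C-\Theta\cdot c(x)\ge|x|^\alpha+\varepsilon|c(x)|\qquad(\Theta\in K,\ x\in\mathbb R^n).\tag{7}$$
*In that case the $p_\Theta$, $\Theta\in K$, are $M$-tempered with a common $M$, and $\tau\Lambda\subset\Lambda$ for all $\tau>0$.*

*Proof.* Let $\Theta_0$ be the parameter with the assumed moments. Each $\Theta\in\Lambda$ equals $\lambda\Theta_0+(1-\lambda)\Theta_1$ for some $\Theta_1\in\Lambda$ and $\lambda\in(0,1)$. Thus $p_\Theta\le Cp_{\Theta_0}^\lambda p_{\Theta_1}^{1-\lambda}$. By Hölder's inequality $p_\Theta$ has all moments, and it has a stretched exponential moment if $p_{\Theta_0}$ does.

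Since $\Lambda$ is open and convex, a closed $\varepsilon$-neighbourhood of $K$ lies in a polytope with vertices $\Theta_i\in\Lambda$. On this polytope $\Theta\cdot c\le\max_i\Theta_i\cdot c$ and $\psi$ is bounded. This proves the first claim.

For each $\Theta$, (5) gives
$$p_\Theta(x)\le C\langle x\rangle^N\int_{|y|\ge|x|-1}p_\Theta(y)\,dy.\tag{8}$$
In the light-tailed case, Markov's inequality now yields $C-\Theta\cdot c(x)\ge|x|^\alpha$ at the vertices for some $\alpha>0$, and hence on the polytope. Applying this to $\Theta+\varepsilon c(x)/|c(x)|$ gives (7). Temperedness follows. Finally, (7) shows that $\psi$ is finite on the open set $\tau\Lambda$. ∎

**Lemma 16.** *Let $(p_t)$ be admissible and let $u$ be a drift with $\int_0^T\!\int|u|p_t<\infty$. Suppose that for almost every $t$*
$$\dot p_t+\operatorname{div}\big(up_t-\tfrac12\operatorname{div}(ap_t)\big)=0.\tag{9}$$
*Then $u$ realizes the curve.*

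*Proof.* We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a narrowly continuous curve of probability measures that solves the forward equation, with $\int_0^T\!\int(|u|+|a|)p_t<\infty$, is the curve of marginals of a solution of the martingale problem on $C([0,T],\mathbb R^n)$. Lemma 15 gives the integrability of $a$, so (1) has a weak solution with marginals $p_t$.

Stopping at the exit from balls and applying Gronwall's lemma gives pathwise uniqueness, because the local Lipschitz constants are integrable in time. The Yamada–Watanabe theorem completes the proof (Karatzas and Shreve, 1991, Sections 5.3–5.4). ∎

The next bound is standard. We prove it because Novikov's condition is not assumed.

**Lemma 17.** *Let $u$ be a drift for which (1), with initial law $\mu$, has a strong solution on $[0,T]$ with law $P^u$. Suppose that $Y_0\sim\mu$ and*
$$dY_t=\big(u(Y_t,t)+\sigma(Y_t)\xi_t\big)dt+\sigma(Y_t)\,dW_t,$$
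*where $\xi$ is progressive and $\mathbb E\int_0^T|\xi_t|^2dt<\infty$. Then $\mathrm{KL}(\operatorname{Law}Y\|P^u)\le\frac12\mathbb E\int_0^T|\xi_t|^2dt$.*

*Proof.* Let $\tau_j=T\wedge\inf\{t:\int_0^t|\xi|^2\ge j\}$ and
$$d\mathbb P_j=\exp\Big(-\int_0^{\tau_j}\xi\cdot dW-\frac12\int_0^{\tau_j}|\xi|^2dt\Big)d\mathbb P .$$
By Girsanov's theorem, $W_t+\int_0^{t\wedge\tau_j}\xi$ is a $\mathbb P_j$-Brownian motion. Let $Z^j$ solve (1) with this Brownian motion and initial value $Y_0$. It has law $P^u$ under $\mathbb P_j$, and it equals $Y$ up to $\tau_j$ by local pathwise uniqueness. Hence
$$\mathrm{KL}(\operatorname{Law}_{\mathbb P}Z^j\|P^u)\le\mathrm{KL}(\mathbb P\|\mathbb P_j)\le\tfrac12\mathbb E\int_0^T|\xi_t|^2dt .$$
Since $\mathbb P(\tau_j=T)\to1$, lower semicontinuity of the entropy gives the claim. ∎

*Proof of Proposition 5.* For $h\in C^1$,
$$\operatorname{div}_x\int_0^1y\,h(x-\tau y)\,d\tau=h(x)-h(x-y).$$
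As $\int\dot p_t=0$, this gives $\operatorname{div}J_t=-\rho*\dot p_t-(\dot p_t-\rho*\dot p_t)=-\dot p_t$, which is (9). By (2) and Lemma 15,
$$\|J_t\|_{L^1}\le C\int\langle y\rangle|\dot p_t|\,dy\le Cs_t,\qquad\|J_t\|_{C^1(B(0,R))}\le C_Rs_t .$$
On each ball, $p_t$ is bounded below and bounded in $C^2$, uniformly in $t$. Also $\operatorname{div}(ap_t)/p_t$ has polynomial growth. Lemma 16 applies. ∎

*Proof of Proposition 6.* For $y\in\mathbb R^n$, apply Lemma 17 with
$$Y_t=x_0+\frac tT(y-x_0)+W_t,\qquad\xi_t=\frac{y-x_0}T-u(Y_t,t).$$
Passing to the marginals at time $T$ gives $\mathrm{KL}(\mathcal N(y,TI)\|p_T)\le C\langle y\rangle^{2N}$. Up to an additive constant, the left side equals $-\mathbb E\log p_T(y+W_T)$. It is therefore a nonnegative polynomial in $y$ of the same degree as $\log p_T$. So this degree is at most $2N$. ∎

## Appendix B. The Poisson equation

Let $p=e^{-V}$ be $M$-tempered. Let $A$ be a $C^2$ field of symmetric positive definite matrices with
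$$|A|+|A^{-1}|+|\nabla A|\le\langle x\rangle^M.\tag{10}$$
Put
$$\mathcal E(g,h)=\int A\nabla g\cdot\nabla h\;p\,dx,\qquad\mathcal E(g)=\mathcal E(g,g),\qquad\mathcal D=\{g\in H^1_{\rm loc}:\mathcal E(g)<\infty\}.$$
By the Poincaré inequality on balls, $\mathcal D$ modulo constants is a Hilbert space. The space $C_c^\infty$ is dense in it: truncate the values, cut off in space using $\int|A|p<\infty$, and mollify. Fix a countable set $\mathcal G\subset C_c^\infty$ such that each test function is a $C^1$ limit of elements of $\mathcal G$ supported in a common ball. Then $\mathcal G$ is dense for every choice of $p$ and $A$.

Call $g$ *centred* if $0$ is a median of $g$ for Lebesgue measure on $B_0$. In Lemmas 18–20, constants depend only on $n$, $M$ and, where they occur, $j$ and $\kappa$.

**Lemma 18.** *For centred $g\in\mathcal D$ and all $x$,*
$$\operatorname{avg}_{B_x}g^2\le C\langle x\rangle^Ne^{H(x)}\mathcal E(g).$$

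*Proof.* Choose a path $\gamma$ from $x$ to $0$ on which $V\le H(x)+1$. By (6), $\langle z\rangle\le R:=R_x$ on $\gamma$. Write $g_z=\operatorname{avg}_{B_z}g$. For $z\in\gamma$, the Poincaré inequality on $B_z$, together with (5) and (10), gives
$$\int_{B_z}|g-g_z|^2dy\le C\int_{B_z}|\nabla g|^2dy\le E:=CR^Me^{H(x)}\mathcal E(g).$$
Put $\delta=R^{-M}/3$. If $z,z'\in\gamma$ and $|z-z'|\le2\delta$, then $B(z,\delta)\subset B_z\cap B_{z'}$. Hence $|g_z-g_{z'}|^2\le C\delta^{-n}E$.

A maximal $\delta$-separated subset of $\gamma$ has at most $(1+2R/\delta)^n$ points, and its open $\delta$-balls cover $\gamma$. Since $\gamma$ is connected, $x$ and $0$ are joined by a chain of at most $C(R/\delta)^n$ points of $\gamma$ with steps of length at most $2\delta$. Thus $|g_x-g_0|^2\le CR^NE$.

Since $g$ is centred, $|g-g_0|\ge|g_0|$ on at least half of $B_0$, so $g_0^2\le CE$. Finally, $\operatorname{avg}_{B_x}g^2\le g_x^2+E/|B_x|$. ∎

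**Lemma 19.** *Let $g\in\mathcal D$ be centred and $j\ge0$.*

- *(a) If $D\le\kappa V+M$ with $0\le\kappa<1$, then $\int\langle x\rangle^j|g|\,p\le C\,\mathcal E(g)^{1/2}$.*
- *(b) If $D(x)\le M\log\langle x\rangle$, then $\int\langle x\rangle^j|g|^{2-2/q}p\le Cq^N\mathcal E(g)^{1-1/q}$ for all $q\ge2$.*

*Proof.* If $|x-y|<(2\langle y\rangle)^{-M}$, then $y\in B_x$ and $|B_x|\le C\langle y\rangle^{-Mn}$. By Fubini's theorem,
$$\int G\,dy\le C\int(\operatorname{avg}_{B_x}G)\,dx\qquad\text{for every }G\ge0 .$$
For $1\le\eta<2$, we combine this with (5), Jensen's inequality and Lemma 18 to get
$$\int\langle y\rangle^j|g|^\eta p\,dy\le C\,\mathcal E(g)^{\eta/2}\int\langle x\rangle^Ne^{\eta H(x)/2-V(x)}dx,$$
with $C,N$ independent of $\eta$.

For (a) take $\eta=1$. The exponential is then at most $Ce^{-(1-\kappa)V/2}$, and the integral converges. For (b) take $\eta=2-2/q$. The exponential is then at most $C\langle x\rangle^M\exp(-|x|^{1/M}/q)$, and the substitution $x=q^My$ bounds the integral by $Cq^N$. ∎

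Because (b) is polynomial in $q$, we can let the exponent depend on the point and obtain a pointwise bound.

**Lemma 20.** *Suppose that $D(x)\le M\log\langle x\rangle$, and let $F\in C^1$ satisfy $|F|\le\langle x\rangle^M$. If $\phi\in\mathcal D$ and $\mathcal E(\phi,h)=\int Fhp$ for all $h\in\mathcal D$, then $|\nabla\phi(x)|\le C\langle x\rangle^N$.*

*Proof.* By interior elliptic regularity $\phi\in C^2$. Subtracting a constant, we may assume that $\phi$ is centred. Let $\phi_L$ be its truncation at $\pm L$. For $q\ge2$ put
$$g=|\phi_L|^{q/2-1}\phi_L,\qquad h=|\phi_L|^{q-2}\phi_L .$$
Both belong to $\mathcal D$, the function $g$ is centred, and $|h|=|g|^{2-2/q}$. The chain rule and Lemma 19(b) give
$$\mathcal E(g)=\frac{q^2}{4(q-1)}\,\mathcal E(\phi,h)\le\frac q2\int|F|\,|g|^{2-2/q}p\le Cq^N\mathcal E(g)^{1-1/q}.$$
Hence $\mathcal E(g)^{1/q}\le Cq^N$. Apply Lemma 18 and let $L\to\infty$:
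$$\big(\operatorname{avg}_{B_x}|\phi|^q\big)^{1/q}\le Cq^N\langle x\rangle^Ne^{V(x)/q}.$$
Choose $q=n+1+|V(x)|$, which is at most $C\langle x\rangle^N$. By Jensen's inequality,
$$\big(\operatorname{avg}_{B_x}|\phi|^{n+1}\big)^{1/(n+1)}\le C\langle x\rangle^N.\tag{11}$$

The equation reads $\operatorname{tr}(A\nabla^2\phi)+(\operatorname{div}A-A\nabla V)\cdot\nabla\phi=-F$. For $|z|<1$ substitute
$$y=x+\epsilon A(x)^{1/2}z,\qquad\epsilon=\epsilon_0\langle x\rangle^{-3M}.$$
For small $\epsilon_0=\epsilon_0(n,M)$, this ellipsoid lies in $B_x$. The new leading matrix $A(x)^{-1/2}A(y)A(x)^{-1/2}$ equals $I$ at $z=0$. Its $z$-gradient and the new first-order coefficient are bounded by $C\epsilon\langle x\rangle^{5M/2}\le\frac12$.

We apply the interior $W^{2,n+1}$ estimate (Gilbarg and Trudinger, 2001, Theorem 9.11) and Morrey's inequality to $\tilde\phi(z)=\phi(y)$. They give
$$|\nabla\tilde\phi(0)|\le C\Big(\|\tilde\phi\|_{L^{n+1}(B(0,1))}+\epsilon^2\sup_{B_x}|F|\Big).$$
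Undoing the substitution costs only powers of $\langle x\rangle$, so (11) finishes the proof. ∎

**Proposition 21.** *Let the families be light-tailed with subcritical wells, and let the curve be admissible. Let $A$ satisfy (10) for some $M$, and let $b\in C^2$ have a gradient of polynomial growth. Write $\mathcal E_t,\mathcal D_t$ for the objects attached to $p_t$. Then*
$$-\operatorname{div}(p_tA\nabla\phi_t)=\dot p_t+\operatorname{div}(bp_t)$$
*has a solution in $\mathcal D_t$, unique up to a constant. The field $\nabla\phi_t(x)$ is a drift, and $\mathcal E_t(\phi_t)\le Cs_t^2$. If the wells are shallow, then $|\nabla\phi_t(x)|\le C\bar s_t\langle x\rangle^N$. The constants depend on the curve only through compact sets containing its parameters $\Theta_t^{(\ell)}$.*

*Proof.* By Lemma 15, one large $M$ serves for all components and their mixtures.

*Existence.* Define $F_t$ by $F_tp_t=\dot p_t+\operatorname{div}(bp_t)$. Then $\int F_tp_t=0$, and (2) gives
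$$|F_t|p_t\le Cs_t\langle x\rangle^N\sum_\ell r_\ell\,p_t^{(\ell)},\qquad|F_t|\le C\bar s_t\langle x\rangle^N,\qquad\|F_t\|_{C^1(B(0,R))}\le C_Rs_t .$$
Let $g\in\mathcal D_t$ be centred. If $r_\ell>0$, the energy of $g$ with respect to $p_t^{(\ell)}$ is at most $r_\ell^{-2}\mathcal E_t(g)$. Applying Lemma 19(a) to each such component gives
$$\int|F_tg|\,p_t\le Cs_t\,\mathcal E_t(g)^{1/2}.$$
The Riesz theorem yields $\phi_t$ with $\mathcal E_t(\phi_t,g)=\int F_tgp_t$ on $\mathcal D_t$ and $\mathcal E_t(\phi_t)\le Cs_t^2$. Uniqueness follows from the density of $C_c^\infty$.

*Local bounds.* On each ball, $p_tA$ is uniformly elliptic and bounded in $C^2$, uniformly in $t$. The local boundedness and Schauder estimates (Gilbarg and Trudinger, 2001, Chapters 6 and 8), applied to $\phi_t$ minus its mean, give
$$\|\nabla\phi_t\|_{C^1(B(0,R))}\le C_R\big(\|\nabla\phi_t\|_{L^2(B(0,R+1))}+\|F_t\|_{C^1(B(0,R+1))}\big)\le C_Rs_t .$$

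*Measurability.* Choose a basis $g_1,g_2,\dots$ of the span of $\mathcal G$. The $\mathcal E_t$-projection of $\phi_t$ onto the span of $g_1,\dots,g_i$ solves an invertible linear system whose entries are Borel in $t$. For each $t$, the gradients of these projections converge to $\nabla\phi_t$ in $L^2_{\rm loc}$. So the averages of $\nabla\phi_t$ over balls are Borel in $t$. By continuity in $x$, the field $\nabla\phi_t(x)$ is jointly Borel, and hence a drift.

*Growth.* Given $x$, choose $\ell$ with $\nu_\ell p_t^{(\ell)}(x)\ge p_t(x)/k$. Since $p_t\ge\nu_\ell p_t^{(\ell)}$ everywhere, the depth of $p_t$ at $x$ exceeds that of $p_t^{(\ell)}$ by at most $\log k$. If the wells are shallow, Lemma 20 therefore applies to $p_t$ and $F_t/(C\bar s_t)$ after enlarging $M$. ∎

## Appendix C. Proof of Theorem 8

Assume (a), and apply Proposition 21 with $A=I$ and $b=0$. The field $\operatorname{div}(ap_t)/(2p_t)$ is a drift of polynomial growth. Hence (3) defines a drift that satisfies (9) and the stated bounds. By Lemma 16 it realizes the curve. This proves (b) and the last part of the theorem.

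Taking one weight equal to $1$ shows that (b) implies (c). For the remaining implication we need a test function supported in a deep well.

**Lemma 22.** *Let $p=e^{-V}$ be $M$-tempered and $\bar V=\int Vp$. There is $L=L(n,M)$ with the following property. If $D(x)\ge L$, there is a compactly supported Lipschitz function $g$ such that, for every $j\ge0$,*
$$\int g\,(V-\bar V)\,p\ge\frac{e^{-V(x)}}{C\langle x\rangle^N},\qquad\int\langle y\rangle^j\big(|\nabla g|+|\nabla g|^2\big)p\,dy\le C\langle x\rangle^Ne^{-V(x)-D(x)} .$$
*The constants depend only on $n$, $M$ and $j$.*

*Proof.* Put $h=H(x)$, so that $h\ge L-M$. Let $\Omega$ be the component of the open set $\{V<h\}$ that contains $x$. Then $0\notin\Omega$, since otherwise some path from $x$ to $0$ would have $\max V<h$.

Since $\bar V\le C$, we have $V\ge\bar V+1$ outside a ball $B(0,R_0)$ with $R_0=R_0(n,M)$. For large $L$ this ball lies in $\{V<h\}$. It is connected and contains $0$, so it misses $\Omega$. For large $L$, (5) also gives $V\le h-1$ on $B_x$, so $B_x\subset\Omega$.

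Take $g=\mathbf 1_\Omega\min(1,h-V)$. It is Lipschitz with compact support, because $\Omega$ is bounded and $V=h$ on $\partial\Omega$. We have $g\ge0$, $g=1$ on $B_x$, and $V-\bar V\ge1$ on $\Omega$. With (5), this gives the first bound.

Almost everywhere, $|\nabla g|\le|\nabla V|\,\mathbf 1_{\{h-1\le V\le h\}}$. On this set $p\le e^{1-h}$, and $\langle y\rangle\le R_x$ by (6). This gives the second bound. ∎

Suppose that one family does not have shallow wells. Then there are $\Theta_j$ in a compact subset of $\Lambda$ and points $x_j$ with
$$D_{\Theta_j}(x_j)\ge j\log\langle x_j\rangle.\tag{12}$$
Passing to a subsequence, we may assume that $|\Theta_j-\Theta_*|\le2^{-j}$ for some $\Theta_*\in\Lambda$.

We build a curve in stages $j\ge j_0$. Stage $j$ starts at a time $t_j$, with $t_{j_0}=0$. It follows $\Theta_t=(1+t-t_j)\Theta_j$ for a time $2^{-j}$, and then moves linearly to $\Theta_{j+1}$ in a further time $2^{-j}$. After all stages the curve rests at $\Theta_*$. For large $j_0$ this is a Lipschitz curve $[0,T]\to\Lambda$.

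Suppose that (c) provides a weak solution for this curve. Then $v=u-\operatorname{div}(ap_t)/(2p_t)$ satisfies $|v|\le C\langle y\rangle^{N_1}$ for some $N_1$. Itô's formula and an integration by parts give
$$\int g\,(p_{t'}-p_t)\,dy=\int_t^{t'}\!\!\int v\cdot\nabla g\;p_\tau\,dy\,d\tau$$
for $g\in C_c^\infty$. By mollification, the identity extends to compactly supported Lipschitz $g$.

Take $t=t_j$, divide by $t'-t_j$ and let $t'\downarrow t_j$. The right derivative of $p_t$ at $t_j$ is $-(V_{\Theta_j}-\bar V_{\Theta_j})p_{\Theta_j}$, so
$$\int g\,(V_{\Theta_j}-\bar V_{\Theta_j})\,p_{\Theta_j}\le C\int\langle y\rangle^{N_1}|\nabla g|\,p_{\Theta_j}.$$
For large $j$, Lemma 22 applies at $x_j$, with a common $M$ by Lemma 15. It yields $\exp D_{\Theta_j}(x_j)\le C\langle x_j\rangle^N$ with $C,N$ independent of $j$. Since $\langle x_j\rangle\ge2$, this contradicts (12). Hence (c) implies (a). ∎

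## Appendix D. Proof of Theorem 10

We use three facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 3, 6 and 7). An unbounded definable subset of $[0,\infty)$ contains a ray. A definable family of nonempty sets has a definable selection. A definable real function on a ray is eventually $C^1$ and monotone.

Enlarge $K$ to a compact polytope in $\Lambda$. Put $U_\Theta=C-\Theta\cdot c$ with $C$ from (7). It differs from $V_\Theta$ by a constant. We claim that the definable set
$$S=\{(\Theta,x)\in K\times\mathbb R^n:\nabla U_\Theta(x)=0\}$$
is bounded.

If it is not, there is a definable curve $(\Theta(\tau),x(\tau))\in S$, $\tau\ge\tau_0>0$, with $|x(\tau)|=\tau$. For large $\tau_0$ it is $C^1$ with monotone coordinates. As $\Theta(\tau)$ is bounded, it follows that $\int_{\tau_0}^\infty|\Theta'|\,d\tau<\infty$. Let $w(\tau)=U_{\Theta(\tau)}(x(\tau))$. Since $x(\tau)$ is a critical point, (7) gives
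$$w'(\tau)=-\Theta'(\tau)\cdot c(x(\tau))\le\varepsilon^{-1}|\Theta'(\tau)|\,w(\tau).$$
By Gronwall's lemma $w$ is bounded. But (7) also gives $w(\tau)\ge\tau^\alpha$. This contradiction proves the claim.

Thus one ball $B(0,R)$ contains the critical points of $U_\Theta$ for all $\Theta\in K$. Start the flow $\dot y=-\nabla U_\Theta(y)$ at any $x$. It decreases $U_\Theta$ and stays in a compact sublevel set. It must meet $B(0,R)$, since otherwise $|\nabla U_\Theta|$ would be bounded below along it and $U_\Theta$ would tend to $-\infty$. Follow the flow into the ball, and then go straight to $0$. Since $U_\Theta\ge0$, this path gives
$$D_\Theta(x)\le\max\{U_{\Theta'}(y):\Theta'\in K,\ |y|\le R\}<\infty .$$

Finally, let $c$ be semialgebraic and let $p_\Theta$ have all moments. By (8), $p_\Theta(x)\to0$ as $|x|\to\infty$. So the semialgebraic function $\tau\mapsto\min_{|x|=\tau}V_\Theta(x)$ tends to infinity. By its Puiseux expansion at infinity, it eventually exceeds $\tau^{2\alpha}$ for some $\alpha>0$. Hence $\int e^{|x|^\alpha}p_\Theta<\infty$. ∎

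## Appendix E. Proof of Theorem 12

Throughout, $\mathcal E_t$ is formed with $A=a$.

*Laws of finite entropy.* We use the Girsanov theorem under a finite entropy condition (Föllmer, 1985; Léonard, 2012). It states that if $\mathrm{KL}(Q\|P)<\infty$, there is an adapted process $\beta$ such that the canonical process $X$ under $Q$ solves the martingale problem with drift $f(X_t)+a(X_t)\beta_t$ and diffusion matrix $a$, and
$$\tfrac12\,\mathbb E_Q\int_0^T|\sigma(X_t)^\top\beta_t|^2dt\le\mathrm{KL}(Q\|P).\tag{13}$$
Let such a $Q$ have marginals $(p_t)$. Apply Itô's formula to $g\in\mathcal G$, integrate by parts, and differentiate in time. For almost every $t$ and all $g\in\mathcal G$,
$$\mathbb E_Q\big[\nabla g(X_t)\cdot a(X_t)\beta_t\big]=\int g\,\dot p_t-\int b\cdot\nabla g\;p_t+\tfrac12\mathcal E_t(\log p_t,g).\tag{14}$$

*Proof of (i) and (ii).* Proposition 21 solves (4). The field $\nabla\log p_t$ has polynomial growth, so $u^\star$ is a drift and $\mathcal E_t(\Phi_t)\le Cs_t^2$. The same proposition gives the bound in (ii). Since
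$$u^\star p_t-\tfrac12\operatorname{div}(ap_t)=bp_t+p_ta\nabla\phi_t,$$
equation (4) implies (9). The Cauchy–Schwarz inequality gives $\int|u^\star|p_t\le Cs_t$. By Lemma 16, $u^\star$ realizes the curve. Lemma 17, with reference drift $f$ and $\xi_t=(\sigma^\top\nabla\Phi_t)(Z_t)$, gives
$$\mathrm{KL}(Q^\star\|P)\le\tfrac12\int_0^T\mathcal E_t(\Phi_t)\,dt .$$

Now let $Q$ be any law with marginals $(p_t)$ and finite entropy. By (4), the right side of (14) equals $\mathcal E_t(\Phi_t,g)$. For almost every $t$, both sides are continuous in the norm $\mathcal E_t(g)^{1/2}$, by (13). By density we may take $g=\Phi_t$. Expanding the square in (13) then yields
$$\mathrm{KL}(Q\|P)\ge\frac12\int_0^T\mathcal E_t(\Phi_t)\,dt+\frac12\,\mathbb E_Q\int_0^T\big|\sigma(X_t)^\top\big(\beta_t-\nabla\Phi_t(X_t)\big)\big|^2dt .$$
So $Q^\star$ is a minimizer, with the stated value. For any minimizer the last term vanishes, so it solves the martingale problem for $u^\star$. It equals $Q^\star$ by uniqueness in law.

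*Proof of (iii).* The curve $p_t=p_{(1+t)\Theta}$ is admissible by Lemma 15. Its potential $V_t$ equals $(1+t)V_\Theta$ plus a constant, and its depth is $D_t=(1+t)D_\Theta$. Thus $\limsup D_t/V_t>1$ for every $t$. Also
$$\dot p_t=-(1+t)^{-1}(V_t-\bar V_t)\,p_t .$$

Suppose that some $Q$ with these marginals has finite entropy. By (13), (14) and the Cauchy–Schwarz inequality, there is a time $t$ such that
$$\Big|\int g\,(V_t-\bar V_t)\,p_t\Big|\le C\,\mathcal E_t(g)^{1/2}$$
for all $g\in\mathcal G$. By approximation this holds for all compactly supported Lipschitz $g$. Whenever $D_t(x)\ge L$, Lemma 22 now gives
$$e^{-V_t(x)}\le C\langle x\rangle^Ne^{-(V_t(x)+D_t(x))/2}.$$
Hence $D_t(x)\le V_t(x)+C\log\langle x\rangle$ for all $x$. Since $V_t\ge|x|^{1/M}-M$, this contradicts $\limsup D_t/V_t>1$. ∎
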